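# A Short Proof of the Strong Convergence of a Two-Step Newton Method for Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Zhang introduced a two-step smoothing Newton method for the weighted complementarity problem and established local convergence of order $1+\varrho$, where $\varrho\in[1,2]$ is a parameter of the method. We give a short, self-contained proof of their theorem. The hypotheses are theirs: a monotonicity and rank condition on the problem, and a nonsingular, locally Lipschitz Jacobian at a point $z^*$. We require only that $z^*$ be an accumulation point of the iterates. One directional derivative shows both that the line search terminates and that $z^*$ is a solution. One chord inequality, applied twice, then gives the unit step, the convergence of the whole sequence and its order, which is three when $\varrho=2$.

**Keywords:** weighted complementarity problem; two-step smoothing Newton method; derivative-free line search; chord method; cubic convergence

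**MSC:** 65K05; 90C33

## 1. Introduction

Given $w\in R^n_+$ and a continuously differentiable map $G:R^{2n+m}\to R^{n+m}$, the weighted complementarity problem (WCP) asks for $x,s\in R^n$ and $y\in R^m$ with

$$x\ge0,\quad s\ge0,\quad G(x,s,y)=0,\quad x_is_i=w_i\quad(i=1,\dots,n).\tag{1}$$

Potra [1] formulated this problem as a model for equilibria and solved its monotone linear case by interior-point methods. Smoothing Newton methods, which in the form of Qi et al. [2] treat the smoothing parameter as an additional unknown, were applied to it by Zhang [3] and by Tang and Zhang [4].

Reusing a Jacobian for a second Newton step raises the order of convergence from two to three. This is the two-step case of Shamanskii's method [5–7]. Tang et al. [8] used the idea to obtain a cubically convergent method for the WCP. Liu and Zhang [9] combined it with a line search of the Li–Fukushima type [10], and a variant of order four appeared in [11].

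The main result of [9], its Theorem 5, states that unit steps are eventually taken and that the order is $1+\varrho$, provided the Jacobian is nonsingular and Lipschitz continuous near the limit. The proof in [9] is the only one we know of for this algorithm. It relies on a global convergence theorem, which in turn uses a lemma of Dennis and Moré and a case analysis of the step sizes. It then establishes the unit step through a chain of estimates on directions and residuals, and only afterwards derives the order.

We prove the same theorem (Theorem 3 below) without invoking any result of [9]. The argument is shorter for three reasons:

- The line search is examined once, at a fixed point. The resulting strict inequality persists nearby, so no expansion along a sequence of vanishing step sizes is needed.
- Both acceptance rules obey one residual bound. This removes the case analysis and the Dennis–Moré lemma.
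- Both Newton steps are applications of one map, so one inequality controls them. The unit step follows from the order estimate, which makes the chain (37)–(45) of [9] and the appeal to semismoothness unnecessary.

The tools are classical. The chord inequality is the usual route to Shamanskii's theorem [6,7], and its second application corresponds to (47) in [9]. Freezing a trial step is a standard device for Armijo rules [12]. The residual bound sharpens the product estimates in Lemma 3 and Theorem 3 of [9]. Our contribution is the shorter argument assembled from these tools.

Section 2 recalls the reformulation of (1), and Section 3 states the algorithm and shows that it is well defined. Section 4 completes the proof. Section 5 contains complements that the proof does not use, and Section 6 concludes.

## 2. Preliminaries

All norms are Euclidean or induced by the Euclidean norm. Write $z=(\varepsilon,x,s,y)$ and $H=\{z:\varepsilon\ge0\}$. As in [9], put

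$$q_i(z)=\sqrt{x_i^2+s_i^2+2w_i+2\varepsilon},\qquad 
M(z)=\begin{pmatrix}\varepsilon\\ \big(q_i(z)-x_i-s_i\big)_{i=1}^n\\ G(x,s,y)\end{pmatrix}.\tag{2}$$

The map $M$ is continuous on $H$, and $M(z)=0$ exactly when $\varepsilon=0$ and $(x,s,y)$ solves (1). Near any point where all $q_i$ are positive, $M$ is continuously differentiable. We call $z\in H$ *regular* if all $q_i(z)$ are positive and $M'(z)$ is nonsingular. The regular points form a relatively open subset of $H$.

**Assumption 1.** *At every point, $G'_y$ has full column rank, and $G'_x\Delta x+G'_s\Delta s+G'_y\Delta y=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$.*

The next lemma is standard (compare Theorem 1 of [9]).

**Lemma 1.** *Under Assumption 1, every $z$ with $\varepsilon>0$ is regular.*

**Proof of Lemma 1.** Let $M'(z)(\Delta\varepsilon,\Delta x,\Delta s,\Delta y)=0$. The first row gives $\Delta\varepsilon=0$, and the next $n$ rows give

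$$(q_i-x_i)\Delta x_i+(q_i-s_i)\Delta s_i=0.$$

Both coefficients are positive, so $\Delta x_i\Delta s_i<0$ unless $\Delta x_i=\Delta s_i=0$. The remaining rows and Assumption 1 give $\sum_i\Delta x_i\Delta s_i\ge0$. Hence $\Delta x=\Delta s=0$, and $\Delta y=0$ by the rank condition. □

## 3. The Two-Step Newton Method

Fix $\gamma,\eta,c,l\in(0,1)$, $\varrho\in[1,2]$, and numbers $\xi_k\ge0$ with $\sum_k\xi_k\le\xi<\infty$. For a regular point $z$, set $\zeta=\min\{\gamma,\varepsilon^\varrho\}$ and $p=(\zeta\varepsilon,0,0,0)$. Define two directions and a search curve by

$$M'(z)\Delta_1=p-M(z),\qquad M'(z)\Delta_2=p-M(z+\Delta_1),\qquad z[\beta]=z+\beta\Delta_1+\beta^2\Delta_2.\tag{3}$$

The first rows of these systems show that

$$z+\Delta_1\ \text{ has first coordinate }\ \zeta\varepsilon,\qquad z[\beta]\ \text{ has first coordinate }\ (1-\beta+\beta\zeta)\varepsilon.\tag{4}$$

Thus both points lie in $H$ for $\beta\in[0,1]$. It follows that $\Delta_1$, $\Delta_2$ and

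$$\Phi(z,\beta)=\|M(z[\beta])\|^2-\|M(z)\|^2+\eta\beta^2\big(\|\Delta_1\|^2+\|\Delta_2\|^2+\|M(z)\|^2\big)$$

are well defined and depend continuously on the regular point $z$. In this notation the method of [9] reads as follows.

**Algorithm 1** (Liu and Zhang [9]).

**Initial Step.** Take any $z^0$ with $\varepsilon_0>0$, and put $k=0$.

**Step 1.** Stop if $M(z^k)=0$. Otherwise solve the two systems (3) at $z=z^k$.

**Step 2.** Put $\beta_k=1$ if

$$\|M(z^k[1])\|\le c\|M(z^k)\|.\tag{5}$$

Otherwise let $\beta_k$ be the largest $\beta\in\{1,l,l^2,\dots\}$ with

$$\Phi(z^k,\beta)\le\xi_k\|M(z^k)\|^2.\tag{6}$$

**Step 3.** Put $z^{k+1}=z^k[\beta_k]$, increase $k$ by one, and go to Step 1.

**Lemma 2.** *If $z$ is regular and $M(z)\neq0$, then $\Phi(z,b)<0$ for some $b\in\{1,l,l^2,\dots\}$.*

**Proof of Lemma 2.** We have $\Phi(z,0)=0$. Since $\varepsilon\le\|M(z)\|$,

$$\frac{\partial\Phi}{\partial\beta}(z,0)=2M(z)^TM'(z)\Delta_1=2\zeta\varepsilon^2-2\|M(z)\|^2\le-2(1-\gamma)\|M(z)\|^2<0.\qquad\square$$

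**Theorem 1.** *Under Assumption 1, Algorithm 1 generates an infinite sequence with $\varepsilon_k>0$. With $\sigma=\min\{\eta,1-c^2\}$,*

$$\|M(z^k)\|^2\le\|M(z^0)\|^2\exp\Big(\xi-\sigma\sum_{j<k}\beta_j^2\Big).\tag{7}$$

**Proof of Theorem 1.** If $\varepsilon_k>0$, then $M(z^k)\ne0$ and $z^k$ is regular by Lemma 1. So $\beta_k$ exists by Lemma 2, and $\varepsilon_{k+1}>0$ by (4). Whichever of (5) and (6) determines $\beta_k$,

$$\|M(z^{k+1})\|^2\le(1+\xi_k-\sigma\beta_k^2)\|M(z^k)\|^2.$$

Now (7) follows from $1+t\le e^t$. □

## 4. Convergence Properties

### 4.1. Global Convergence

**Theorem 2.** *Under Assumption 1, every regular accumulation point $z^*$ of $\{z^k\}$ satisfies $M(z^*)=0$.*

**Proof of Theorem 2.** Suppose that $M(z^*)\ne0$, and take $b$ from Lemma 2 at $z^*$. By continuity, $\Phi(z^k,b)<0$ whenever $z^k$ is close enough to $z^*$. Hence $\beta_k\ge b$ for infinitely many $k$. Then (7) gives $M(z^k)\to0$, so $M(z^*)=0$, a contradiction. □

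### 4.2. Local Convergence

The following is Theorem 5 of [9], with $z^*$ assumed to be only an accumulation point rather than the limit. As usual, $\partial M$ denotes Clarke's generalized Jacobian.

**Theorem 3.** *Let Assumption 1 hold, and let $z^*$ be an accumulation point of $\{z^k\}$. Suppose that $M'$ is Lipschitz continuous on $U\cap\{\varepsilon>0\}$ for some neighborhood $U$ of $z^*$, and that every $J\in\partial M(z^*)$ is nonsingular. Then $M(z^*)=0$, and:*

1. *$\beta_k=1$ for all large $k$.*
2. *The whole sequence converges to $z^*$, with*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{1+\varrho}),\qquad\|M(z^{k+1})\|=O(\|M(z^k)\|^{1+\varrho}).$$

*In particular, the convergence is cubic when $\varrho=2$.*

**Proof of Theorem 3.** The entries $\partial q_i/\partial\varepsilon=1/q_i$ of $M'$ are bounded near $z^*$, so all $q_i(z^*)$ are positive. Hence $\partial M(z^*)=\{M'(z^*)\}$ and $z^*$ is regular. Theorem 2 gives $M(z^*)=0$, and in particular $\varepsilon_*=0$.

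Since $M(z)=M'(z^*)(z-z^*)+o(\|z-z^*\|)$, we can choose $K\ge1$ and a ball $B$ centered at $z^*$ such that $M'$ is $K$-Lipschitz on $B\cap H$, and every $z\in B\cap H$ is regular with

$$\|M'(z)^{-1}\|\le K,\qquad K^{-1}\|z-z^*\|\le\|M(z)\|\le K\|z-z^*\|.\tag{8}$$

Put $C=2K^2$. Shrink $B$ so that its radius $\delta_B$ satisfies $2C\delta_B\le1$ and $3C^2\delta_B^{\varrho}\le c/K^2$.

Fix $z\in B\cap H$ and write $\delta=\|z-z^*\|$, so that $\|p\|\le\varepsilon^{1+\varrho}\le\delta^{1+\varrho}$. Consider the chord map

$$N(u)=u-M'(z)^{-1}\big(M(u)-p\big).$$

By (3), $z+\Delta_1=N(z)$ and $z[1]=N(N(z))$. Let $u\in H$ with $\|u-z^*\|\le\delta$. Then

$$M'(z)\big(N(u)-z^*\big)=p+\int_0^1\big[M'(z)-M'(z^*+t(u-z^*))\big](u-z^*)\,dt.$$

The segment from $z^*$ to $u$ lies in $B\cap H$ and within distance $2\delta$ of $z$. Therefore

$$\|N(u)-z^*\|\le C\big(\delta\|u-z^*\|+\|p\|\big).\tag{9}$$

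Taking $u=z$ gives $\|N(z)-z^*\|\le2C\delta^2\le\delta$. Since $N(z)\in H$ by (4), we may next take $u=N(z)$, which gives

$$\|z[1]-z^*\|\le2C^2\delta^3+C\|p\|\le3C^2\delta^{1+\varrho}\le\frac{c}{K^2}\,\delta.\tag{10}$$

Thus $z[1]\in B\cap H$, and (8) yields $\|M(z[1])\|\le c\delta/K\le c\|M(z)\|$. This is the test (5).

Consequently, if $z^k\in B$, then $\beta_k=1$, $z^{k+1}\in B$ and $\|z^{k+1}-z^*\|\le c\|z^k-z^*\|$. Some iterate lies in $B$, because $z^*$ is an accumulation point. From that iterate on, all steps are unit steps and $z^k\to z^*$. The first rate is contained in (10), and the second follows from it by (8). □

**Remark 1.** The Lipschitz continuity of $G'$, also assumed in [9], is implied by that of $M'$, since $G'$ is a block of $M'$.

## 5. Examples and Complements

This section explains how two statements of [9] should be read. It is not needed for Theorem 3.

Theorem 4 of [9] asserts that the iterates converge to a solution under Assumption 1 alone. Some further hypothesis, such as the accumulation point in Theorem 3, is necessary.

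**Example 1.** Let $n=m=1$ and $G(x,s,y)=(s+1,y)$. Assumption 1 holds, because the linearized equation forces $\Delta s=0$. However, (1) has no solution, since $G=0$ requires $s=-1$.

The proof of that theorem in [9] supposes that the iterates converge. In that case the conclusion does hold without regularity of the limit, provided $G'$ is Lipschitz continuous near it.

**Proposition 1.** *Let Assumption 1 hold and let $z^k\to z^*$. If $G'$ is Lipschitz continuous near $(x^*,s^*,y^*)$, then $M(z^*)=0$.*

**Proof of Proposition 1.** Suppose that $M(z^*)\ne0$. Then $\varepsilon_*=0$ by Theorem 2 and Lemma 1, so $f(z^*)\ne0$ for some component $f$ of $M$ other than the first. This $f$ has a Lipschitz gradient near $z^*$, because a component $q_i-x_i-s_i$ vanishes at any point of $H$ where $q_i=0$.

Since $\|M(z^k)\|$ has a positive limit, (5) holds only finitely often. Summing (6) then shows that the numbers

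$$a_k=\beta_k^2\big(1+\|\Delta_1^k\|^2+\|\Delta_2^k\|^2\big)$$

are summable, where $\Delta_1^k,\Delta_2^k$ are the directions at $z^k$. We have $f'(z^k)\Delta_1^k=-f(z^k)$, $\beta_k^2\|\Delta_2^k\|\le a_k$ and $\|z^{k+1}-z^k\|^2\le2a_k$. Taylor's formula therefore gives

$$f(z^{k+1})-f(z^k)=-\beta_kf(z^k)+O(a_k).$$

Summing and using $f(z^k)\to f(z^*)\neq0$, we obtain $\sum_k\beta_k<\infty$. But $\varepsilon_{k+1}\ge(1-\beta_k)\varepsilon_k$ by (4), and every $\varepsilon_k$ is positive. Hence $\varepsilon_*>0$, a contradiction. □

The word "superquadratic" in [9] refers to the bound of order $1+\varrho$ derived in its formula (47), which is the bound in Theorem 3. For $\varrho=1$ it cannot mean an error of size $o(\|z^k-z^*\|^2)$, as the next result shows.

**Proposition 2.** *Under the hypotheses of Theorem 3, let $\varrho<2$ and $\delta_k=\|z^k-z^*\|$. Then $\delta_{k+1}$ is not $o(\delta_k^{1+\varrho})$.*

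**Proof of Proposition 2.** For large $k$, (4) and (10) give

$$\varepsilon_{k+1}=\varepsilon_k^{1+\varrho},\qquad\varepsilon_{k+1}\le\delta_{k+1}\le2C^2\delta_k^3+C\varepsilon_{k+1}.$$

If $\delta_{k+1}=o(\delta_k^{1+\varrho})$, then $\varepsilon_k=o(\delta_k)$. The last term can then be absorbed, leaving $\delta_{k+1}=O(\delta_k^3)$. So $\log(1/\delta_k)$ eventually exceeds a positive multiple of $3^k$. This contradicts $\log(1/\delta_k)\le\log(1/\varepsilon_k)=O((1+\varrho)^k)$. □

## 6. Conclusions

Under the hypotheses of Liu and Zhang, imposed at an accumulation point, their convergence theorem follows from two elementary estimates. The derivative in Lemma 2, together with the bound (7), shows that the point is a solution. The chord inequality (9), used twice, gives the unit step, the convergence of the whole sequence and the order $1+\varrho$.
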